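\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hv}{\hat{v}}
\newcommand{\ha}{{\hat{a}}}
\newcommand{\hb}{{\hat{b}}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\out}{\widehat{i}_T}
\newcommand{\blog}{\overline{\log}}

\title{A Short Proof of the $\eps$-Good Guarantee for\\ Fixed-Budget Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
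\maketitle

\begin{abstract}
We revisit fixed-budget identification of a nearly optimal action in a depth-2 max--min tree. Li, Nguyen, and Jun proposed a Successive Rejects algorithm for this problem. They proved that, with $T$ samples and no knowledge of $\eps$, it misses the set of $\eps$-good actions with probability $\exp(-\tilde\Omega(T/H_2(\eps)))$, where $H_2(\eps)$ is a sorted-gap complexity. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions, and improve the constant in the exponent from $1/128$ to $1/32$. The proof rests on one deterministic fact that does not involve $\eps$: if the algorithm loses the optimal action, then in some phase the gap of every active leaf is at most four times the largest estimation error. A union bound then yields the guarantee for every $\eps$.
\end{abstract}

\section{Introduction}

Monte Carlo Tree Search (MCTS) chooses an action by spending a limited number of noisy simulations on the leaves of a game tree. In a tree of depth two, an action is a subtree, its leaves are the opponent's replies, and its value is the smallest of its leaf means. \citet{garivier2016} studied this model with a fixed confidence level, and \citet{kaufmann2017} treated deeper trees.

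\citet{li2026} consider a fixed budget instead. They extend Successive Rejects (SR) \citep{audibert2010} with a rule that can discard a whole subtree. Their main theorem bounds the probability that the value of the output falls short of the optimum by more than $\eps$. The bound holds for every $\eps$, although $\eps$ is never given to the algorithm.

Their proof is, to our knowledge, the only one available. It maintains an $\eps$-dependent invariant with five clauses, designed to protect the $\eps/2$-good subtrees. It splits the run into an early and a late regime, each with its own induction, and it redefines the true gaps on the tree that remains in each early phase. This takes eleven lemmas, not counting four warm-up lemmas.

Our contribution is a proof that examines a single phase, the first one in which the algorithm makes a mistake. This strategy is due to \citet{bubeck2013} for exact identification. At first sight it is unsuitable for $\eps$-good identification, since a mistake among nearly optimal subtrees need not be rare. The observation that makes it work is that \emph{the output is active in every phase}. If the output is $\eps$-bad, then the first mistake was made while a leaf with a large gap was still available for elimination, and such a mistake is rare. There is thus no need for two regimes, for $\eps/2$-good subtrees, or for redefined gaps. A single formula covering both kinds of gap removes most of the remaining case analysis.

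What is left is two short lemmas and a union bound. The only outside fact we use is the sub-Gaussian tail bound. The lower bounds in \citep{li2026} are separate results that we do not revisit. Appendix~\ref{app:related} describes in more detail what we take from earlier work.

\section{Preliminaries}

\paragraph{Model and ordering.}
The tree has $K\ge2$ subtrees with $L\ge 1$ leaves each, and we write $N:=KL$. Sampling leaf $(i,j)\in[K]\times[L]$ returns an independent draw from an unknown distribution with mean $\mu_{i,j}$. Each such draw $X$ is $1$-sub-Gaussian, meaning that $\EE\, e^{\lambda(X-\mu_{i,j})}\le e^{\lambda^2/2}$ for all real $\lambda$. The value of subtree $i$ is $v_i:=\min_j\mu_{i,j}$. For the analysis only, we choose the labels so that
\[
v_i=\mu_{i,1}\quad\text{for all } i,\qquad v_1\ge v_2\ge\dots\ge v_K .
\]
We write $\vee$ for maximum and $\wedge$ for minimum.

\paragraph{$\eps$-good subtrees.}
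The learner takes at most $T$ samples adaptively and outputs a subtree $\out$. For $\eps\ge0$, the subtrees in $\cG_\eps:=\{i: v_i\ge v_1-\eps\}$ are \emph{$\eps$-good} and the others are \emph{$\eps$-bad}. We assume $\cG_\eps\ne[K]$, since otherwise no output is wrong.

\paragraph{Gaps and complexity.}
As in \citep{li2026}, the gaps of the leaves are
\[
\Delta_{1,j}:=\mu_{1,j}-v_2,\qquad
\Delta_{i,j}:=(v_1-v_i)\vee(\mu_{i,j}-v_i)\quad(i\ne1),
\]
and $\Delta_{(1)}\le\dots\le\Delta_{(N)}$ are the same numbers in sorted order.

\begin{definition}[\citep{li2026}]\label{def:H2}
Let $\Delta^\star:=\min_{i\notin\cG_\eps}(v_1-v_i)=\Delta_{|\cG_\eps|+1,1}>0$, and let $m+1$ be the last position at which $\Delta^\star$ occurs among the sorted gaps. Set
\[
H_2(\eps):=\max_{m+1\le r\le N} r\,\Delta_{(r)}^{-2}.
\]
\end{definition}

\section{Successive Rejects on max--min trees}

\subsection{The algorithm}

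Algorithm~\ref{alg:sr} is Algorithm~2 of \citep{li2026}. We index a phase by its number $r$ of active leaves, so their phase counter is $k=N+1-r$. The sampling schedule is
\[
n(r):=\left\lceil\frac{T-N}{r\,\blog(N)}\right\rceil,
\qquad
\blog(N):=\frac12+\sum_{\ell=2}^N\frac1\ell .
\]
A subtree is \emph{active} if it has an active leaf. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{Successive Rejects for $(K,L)$-MCTS \citep{li2026}}
\label{alg:sr}
\begin{algorithmic}[1]
\REQUIRE Budget $T>N$
\STATE $\cA\gets[K]\times[L]$ \quad // active leaves
\WHILE{at least two subtrees are active}
\STATE Bring each $(i,j)\in\cA$ up to $n(|\cA|)$ samples, and let $\hmu_{i,j}$ be their average
\STATE $\hv_i\gets\min\{\hmu_{i,j}:(i,j)\in\cA\}$ for each active subtree $i$
\STATE Among active subtrees, choose $\ha\in\arg\max_i\hv_i$ and $\hb\in\arg\max_{i\ne\ha}\hv_i$
\STATE For $(i,j)\in\cA$, set
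$\hD_{i,j}\gets
\begin{cases}
\hmu_{i,j}-\hv_\hb & \text{if } i=\ha\\
(\hv_\ha-\hv_i)\vee(\hmu_{i,j}-\hv_i) & \text{if } i\ne\ha
\end{cases}$
\STATE $\hD_{\max}\gets\max_{(i,j)\in\cA}\hD_{i,j}$
\IF{some active $x\ne\ha$ has $\hD_{x,j}=\hD_{\max}$ for all $(x,j)\in\cA$}
\STATE Remove from $\cA$ all leaves of one such $x$ \quad // subtree elimination
\ELSE
\STATE Remove from $\cA$ one leaf $(x,y)$ with $\hD_{x,y}=\hD_{\max}$ \quad // leaf elimination
\ENDIF
\ENDWHILE
\STATE \textbf{Output:} the remaining active subtree $\out$
\end{algorithmic}
\end{algorithm}

Each phase removes at least one leaf and affects only one subtree, so the loop ends with exactly one active subtree. When we discuss a phase, $\cA$ and the word ``active'' refer to the state before that phase's elimination.

\subsection{Performance guarantee}

\begin{theorem}[$\eps$-good error bound]\label{thm:main}
Let $T>KL$. Algorithm~\ref{alg:sr} takes at most $T$ samples, and for every $\eps\ge0$ with $\cG_\eps\ne[K]$,
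\[
\PP\bigl(\out\notin\cG_\eps\bigr)\le
2K^2L^2\exp\left(-\frac{T-KL}{32\,\blog(KL)\,H_2(\eps)}\right).
\]
\end{theorem}

The main theorem of \citet[Theorem~2]{li2026} is this bound with $128$ in place of $32$. It therefore follows from Theorem~\ref{thm:main}, as does their corollary for $K$-armed bandits ($L=1$).

\begin{remark}
The optimal subtree is assumed to be unique in \citep{li2026}. Our proof does not need this assumption.
\end{remark}

\subsection{Proof roadmap}

Two kinds of elimination are harmful, as \citet{li2026} point out. One discards the optimal subtree. The other makes a competitor look better by discarding its minimizing leaf alone.

\begin{definition}\label{def:mistake}
A \emph{mistake} is a subtree elimination that removes subtree $1$, or a leaf elimination that removes $(x,1)$ for some $x\ne1$.
\end{definition}

Lemma~\ref{lem:rules} computes $\hD_{\max}$ under each elimination rule. Lemma~\ref{lem:first} applies it to the phase of the first mistake. If $\delta$ is the largest estimation error in that phase, then
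\[
\max_{(i,j)\in\cA}\Delta_{i,j}-2\delta\;\le\;\hD_{\max}\;\le\;2\delta .
\]
The left inequality holds because no mistake has been made yet, and the right one because a mistake is made now. The largest active gap is at least $\Delta_{(|\cA|)}$ by counting, and it is at least $\Delta^\star$ if the output is $\eps$-bad. Failure thus forces $4\delta\ge\Delta_{(|\cA|)}\vee\Delta^\star$, and $H_2(\eps)$ controls the probability of this deviation. Appendix~\ref{app:proof} contains the complete proof.

\section{Conclusions}

The $\eps$-good guarantee for Successive Rejects on depth-2 max--min trees follows from one inequality at the first mistake. The accuracy $\eps$ enters only afterwards, as a lower bound on the gap of a leaf that is still active. This explains why the algorithm adapts to an accuracy it is never told.

\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2010)]{audibert2010}
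J.-Y. Audibert, S.~Bubeck, and R.~Munos.
Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.

\bibitem[Balagopalan et~al.(2026)]{balagopalan2026}
K.~Balagopalan, Y.~Li, Y.~Zhao, T.~Nguyen, A.~Daitche, H.~Nassif, and K.-S. Jun.
Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
S.~Bubeck, T.~Wang, and N.~Viswanathan.
Multiple identifications in multi-armed bandits. In \emph{ICML}, 2013. arXiv:1205.3181.

\bibitem[Du et~al.(2021)]{du2021}
Y.~Du, Y.~Kuroki, and W.~Chen.
Combinatorial pure exploration with bottleneck reward function. In \emph{NeurIPS}, 2021. arXiv:2102.12094.

\bibitem[Garivier et~al.(2016)]{garivier2016}
A.~Garivier, E.~Kaufmann, and W.~M. Koolen.
Maximin action identification: A new bandit framework for games. In \emph{COLT}, 2016.

\bibitem[Kaufmann and Koolen(2017)]{kaufmann2017}
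E.~Kaufmann and W.~M. Koolen.
Monte-Carlo tree search by best arm identification. In \emph{NeurIPS}, 2017.

\bibitem[Khair and Komiyama(2026)]{khair2026}
M.~Khair and J.~Komiyama.
Rethinking Successive Rejects algorithms. arXiv:2610.22051, 2026.

\bibitem[Kim et~al.(2026)]{kim2026}
Y.~Kim, Y.~Kim, and K.-S. Jun.
Instance-dependent fixed-budget pure exploration in reinforcement learning. In \emph{ICLR}, 2026.

\bibitem[Kone et~al.(2024)]{kone2024}
C.~Kone, E.~Kaufmann, and L.~Richert.
Bandit Pareto set identification: The fixed budget setting. In \emph{AISTATS}, 2024. arXiv:2311.03992.

\bibitem[Li et~al.(2026)]{li2026}
Y.~Li, T.~Nguyen, and K.-S. Jun.
$\eps$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.

\bibitem[Zhao et~al.(2023)]{zhao2023}
Y.~Zhao, C.~Stephens, C.~Szepesv\'ari, and K.-S. Jun.
Revisiting simple regret: Fast rates for returning a good arm. In \emph{ICML}, 2023.

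\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{The original analysis.}
The algorithm, the complexity $H_2(\eps)$, the theorem up to its constant, and the two kinds of mistake all come from \citet{li2026}. Their early regime also bounds $\hD_{\max}$ from below and the empirical gaps of protected leaves from above, and a special case of Lemma~\ref{lem:rules}(b) is implicit in their case analysis. We add the use of the output's own gap at the first mistake, which removes $\eps$ from the analysis of the eliminations. We also use identity~\eqref{eq:gaps} to avoid distinguishing which kind of leaf attains the largest gap.

\paragraph{Elimination by empirical gaps.}
The schedule, its budget calculation, and the fact that $r$ active arms include one with gap at least $\Delta_{(r)}$ go back to \citet{audibert2010}. The model for Lemma~\ref{lem:first} is the multi-bandit analysis of \citet[Theorem~2]{bubeck2013}. It compares two empirical gaps in the first erroneous phase and tolerates errors of a quarter of the gap. \citet{kone2024} use a related argument for Pareto sets, where empirical gaps cannot be much too small as long as suitable dominating arms stay active. For exact identification with $L=1$, \citet{khair2026} optimize the SR schedule.

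\paragraph{Guarantees for other algorithms.}
Bounds that hold for an $\eps$ unknown to the learner were obtained by \citet{zhao2023} for Sequential Halving, and by \citet{kim2026} for multiple bandits and reinforcement learning. \citet{du2021} study fixed-budget identification of a set of arms with the largest minimum mean. \citet{balagopalan2026} convert fixed-confidence algorithms into fixed-budget ones. These results concern procedures other than Algorithm~\ref{alg:sr}, and we use none of them.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Analysis of the two elimination rules}

The true and empirical gaps can each be written without cases:
\begin{equation}\label{eq:gaps}
\Delta_{i,j}=(\mu_{i,j}\vee v_1)-(v_i\wedge v_2),
\qquad
\hD_{i,j}=(\hmu_{i,j}\vee\hv_\ha)-(\hv_i\wedge\hv_\hb).
\end{equation}
The first identity holds because $\mu_{1,j}\ge v_1\ge v_2$, and $v_i\le v_2$ for $i\neq1$. The second holds for the same reason, with $\ha,\hb$ in place of $1,2$.

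\begin{lemma}\label{lem:rules}
The following hold in every phase.
\begin{enumerate}
\item[(a)] If subtree elimination removes $x$, then $\hD_{\max}=\hv_\ha-\hv_x$.
\item[(b)] If leaf elimination removes $(x,y)$, then $\hD_{\max}=\hmu_{x,y}-(\hv_x\wedge\hv_\hb)$, and subtree $x$ keeps at least one leaf.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every active leaf of $x$ has empirical gap $\hD_{\max}$, and a leaf attaining $\hv_x$ has empirical gap $\hv_\ha-\hv_x$.

(b) We claim that $\hmu_{x,y}>\hv_\ha$. Let $z$ be an active subtree with the smallest empirical value. Since at least two subtrees are active, we can take $z\ne\ha$. If $\hmu_{x,y}\le\hv_\ha$, then \eqref{eq:gaps} gives, for every $(z,j)\in\cA$,
\[
\hD_{\max}=\hD_{x,y}=\hv_\ha-(\hv_x\wedge\hv_\hb)\le\hv_\ha-\hv_z\le\hD_{z,j}.
\]
The algorithm would then have used subtree elimination, which proves the claim. The formula for $\hD_{\max}$ now follows from \eqref{eq:gaps}. Moreover $\hmu_{x,y}>\hv_\ha\ge\hv_x$, so $\hv_x$ is attained by another leaf of $x$, which stays active.
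\end{proof}

\subsection{Analysis of the first mistake}

\begin{lemma}\label{lem:first}
If $\out\ne1$, then there is a phase in which
\[
\max_{(i,j)\in\cA}\Delta_{i,j}\le4\max_{(i,j)\in\cA}|\hmu_{i,j}-\mu_{i,j}|.
\]
\end{lemma}

\begin{proof}
Subtree $1$ loses all its leaves, and by Lemma~\ref{lem:rules}(b) this requires a subtree elimination. Hence a mistake occurs (Definition~\ref{def:mistake}). Consider the phase of the first mistake, and let $\delta:=\max_{(i,j)\in\cA}|\hmu_{i,j}-\mu_{i,j}|$ in that phase.

As there was no earlier mistake, subtree $1$ is active, and every active subtree $i\ne1$ still has its leaf $(i,1)$. Also, every leaf of a subtree $i$ has mean at least $v_i$. Therefore
\begin{equation}\label{eq:values}
\hv_i\ge v_i-\delta\quad\text{for all active } i,
\qquad
\hv_i\le\hmu_{i,1}\le v_i+\delta\quad\text{for all active } i\ne1 .
\end{equation}

\emph{Step 1: $\Delta_{i,j}\le\hD_{i,j}+2\delta$ for all $(i,j)\in\cA$.}
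By \eqref{eq:values}, $\hv_\ha\ge\hv_1\ge v_1-\delta$. At least one of $\ha,\hb$ differs from $1$, so \eqref{eq:values} also gives $\hv_\hb=\hv_\ha\wedge\hv_\hb\le v_2+\delta$. Hence
\[
\hmu_{i,j}\vee\hv_\ha\ge(\mu_{i,j}\vee v_1)-\delta,
\qquad
\hv_i\wedge\hv_\hb\le(v_i\wedge v_2)+\delta,
\]
where the second inequality uses $\hv_\hb\le v_2+\delta$ if $i=1$ and $\hv_i\le v_i+\delta$ otherwise. Subtract and apply \eqref{eq:gaps}.

\emph{Step 2: $\hD_{\max}\le2\delta$.}
If the mistake removes subtree $1$, then $\ha\ne1$. By Lemma~\ref{lem:rules}(a) and \eqref{eq:values},
\[
\hD_{\max}=\hv_\ha-\hv_1\le(v_\ha+\delta)-(v_1-\delta)\le2\delta .
\]
Otherwise it is a leaf elimination of $(x,1)$ with $x\ne1$. Both $\hv_1$ and $\hv_x$ are at least $v_x-\delta$, and hence so is the second largest empirical value $\hv_\hb$. By Lemma~\ref{lem:rules}(b) and \eqref{eq:values},
\[
\hD_{\max}=\hmu_{x,1}-(\hv_x\wedge\hv_\hb)\le(v_x+\delta)-(v_x-\delta)=2\delta .
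\]
The two steps give $\Delta_{i,j}\le4\delta$ for all $(i,j)\in\cA$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Budget feasibility.}
List the leaves by the last phase in which they are active, latest first. In the last phase of the $\ell$-th leaf, at least $\ell\vee2$ leaves are active, so this leaf receives at most $n(\ell\vee2)$ samples in total. The number of samples taken is thus at most
\[
\sum_{\ell=1}^N n(\ell\vee2)\le N+\frac{T-N}{\blog(N)}\sum_{\ell=1}^N\frac1{\ell\vee2}=T .
\]

\paragraph{Failure forces a large deviation.}
Draw an infinite i.i.d.\ reward sequence for each leaf in advance, and let $\bar X_{i,j}(n)$ be the average of the first $n$ rewards of leaf $(i,j)$. In a phase with $r$ active leaves, $\hmu_{i,j}=\bar X_{i,j}(n(r))$. For $2\le r\le N$, define the deterministic threshold
\[
D_r:=\Delta_{(r)}\vee\Delta^\star=\Delta_{(r\vee(m+1))}.
\]

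Suppose $\out\notin\cG_\eps$. Then $\out\neq1$. Take the phase given by Lemma~\ref{lem:first}, and let $r=|\cA|$. One of its $r$ active leaves has gap at least $\Delta_{(r)}$. The subtree $\out$ is also active in this phase, and each of its leaves has gap at least $v_1-v_{\out}\ge\Delta^\star$. So the largest active gap is at least $D_r$, and Lemma~\ref{lem:first} yields
\begin{equation}\label{eq:inclusion}
\bigl\{\out\notin\cG_\eps\bigr\}\subseteq
\bigcup_{r=2}^N\ \bigcup_{(i,j)\in[K]\times[L]}
\Bigl\{\bigl|\bar X_{i,j}(n(r))-\mu_{i,j}\bigr|\ge D_r/4\Bigr\}.
\end{equation}

\paragraph{Concentration and union bound.}
Definition~\ref{def:H2}, applied at the index $r\vee(m+1)$, gives $D_r^2\ge r/H_2(\eps)$. The sub-Gaussian tail bound states that $\PP(|\bar X_{i,j}(n)-\mu_{i,j}|\ge u)\le2e^{-nu^2/2}$ for fixed $n\ge1$ and $u\ge0$. Each event on the right of \eqref{eq:inclusion} therefore has probability at most
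\[
2\exp\left(-\frac{n(r)D_r^2}{32}\right)\le
2\exp\left(-\frac{T-N}{32\,\blog(N)\,H_2(\eps)}\right).
\]
There are $N(N-1)\le K^2L^2$ such events, which proves the theorem. \qed

\end{document}
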